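\documentclass{article}
\usepackage{times,amsmath,amssymb,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\tht}{\bm\theta}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\E}{\mathbb E}
\newcommand{\tO}{\tilde O}

\title{Screening with a Rounded Dual and Its Application\\ to the Exact Lasso Path}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The exact Lasso path is usually computed by LARS, which scans all $p$ features on all $n$ samples at every kink. The most that screening can achieve is to read the data once and then run LARS only on the features that the path needs. We show that this ideal is attainable up to logarithmic factors. Our approach, called ``Sward'' (Screening with a rounded dual), tracks each feature against a randomly rounded copy of the dual solution. On every data set it returns the exact path with probability $1-\delta$. If an arbitrary standardized design is perturbed by noise of size $\sigma$, then with high probability every feature whose dual constraint is never tight is discarded, and the expected screening cost for the whole path is $\tO(np/\sigma)$, whatever the number of kinks. Similar bounds hold when only the response or only the penalty weights are random. A variant that never errs has $n^{1.05}p$ in place of $np$. We also prove that the existing kind of safe rule can need $\Omega(\sqrt n)$ inner products per feature, and that a combinatorial algorithm with our guarantee on all inputs would refute the Boolean matrix multiplication conjecture.
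\end{abstract}

\section{Introduction}

Lasso~\cite{Tib96} is a standard tool for regression with many more features than samples. Given a design matrix $X\in\mathbb R^{n\times p}$ with columns $\x_1,\dots,\x_p$ and a response $\y\in\mathbb R^n$, it solves
\begin{equation}\label{eq:lasso}
\min_{\bm\beta}\ \tfrac12\|X\bm\beta-\y\|_2^2+\lambda\|\bm\beta\|_1 .
\end{equation}
A good value of $\lambda$ is rarely known beforehand, so one asks for the solutions at all $\lambda\ge\lambda_{\min}$. They form a piecewise linear path, which the homotopy method, or LARS~\cite{Osborne,Efron}, follows exactly. A path with $K$ pieces costs $O(Knp)$, because all features are scanned to locate each kink. The number $K$ can be exponential~\cite{MY}, but in practice it is often of order $n$, which gives $O(n^2p)$.

Most of the scanned features never enter the model, and screening tries to avoid paying for them. Safe rules~\cite{Ghaoui,Wang,Liu,Xiang,Fercoq,Yamada,Tran} discard only features with zero coefficients. Heuristic rules~\cite{Strong} discard more and need a check afterwards. Liu, Zhao, Wang and Ye~\cite{Liu} derived the safe rule Sasvi from two variational inequalities. They attached to each feature a sure removal parameter, above which it is certainly inactive, and they proposed using Sasvi inside LARS.

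How much can screening save there? Let $S$ be the set of features whose dual constraint is tight somewhere on the path. LARS restricted to $S$ costs $O(Kn|S|)$, and reading the data costs $np$. A perfect rule would therefore give the time $O(np+Kn|S|)$. To our knowledge, no rule has been shown to come close to this.

In this paper, we reach this bound up to logarithmic factors with an approach called ``Sward'' (Screening with a rounded dual). Sward is randomized, and on \emph{every} data set its output is the exact path with probability at least $1-\delta$ (Theorem~\ref{thm:every}). Our main result, Theorem~\ref{thm:main}, says that if the data contain some randomness, then the solver sees only features of $S$, and all the screening along the path costs $\tO(np)$. It is enough to perturb an arbitrary design, with no assumption on correlations, sparsity or the response. In particular, the exact path of a perturbed design with $p\ge n^3$ takes time nearly linear in the size of the input (Corollary~\ref{cor:linear}). The error probability can be removed at a small price (Theorem~\ref{thm:vegas}). Two lower bounds show that the existing kind of safe rule cannot achieve our bound (Theorem~\ref{thm:query}), and that some assumption on the data is needed (Theorem~\ref{thm:bmm}).

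\medskip\noindent\textbf{Notations } Bold letters are vectors, $\mathbf e_i$ is the $i$-th coordinate vector, and $1\{\cdot\}$ is an indicator. We fix numbers $B,Y>0$ and $0<\lambda_{\min}\le BY$. The data are \emph{admissible} if $\|\x_j\|_2\le B$ for all $j$ and $Y/2\le\|\y\|_2\le Y$. For standardized data, $B$ and $Y$ are of order $\sqrt n$. Let $L=\lceil\log_2(2BY/\lambda_{\min})\rceil$. Time counts exact operations on real numbers, including the floor function. The symbol $\tO$ hides polynomial factors in $L$, $\log(np/\delta)$ and $\log(1/\epsilon)$, where $\epsilon$ is a tolerance introduced in Section~\ref{ss:round}.

\section{The Proposed Sward}

Our starting point is the random rounding of one number. For $\eta>0$ and $u$ uniform on $[0,1)$, let
\begin{equation}\label{eq:Q}
Q(b)=\eta\lfloor b/\eta+u\rfloor .
\end{equation}
Three facts are immediate:\\
1) $\E Q(b)=b$, and $Q(b)$ takes at most two values, which differ by $\eta$;\\
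2) for fixed $u$, the function $Q$ is nondecreasing; and\\
3) if $u$ is drawn once and $b$ then travels a distance $\ell$, the expected number of changes of $Q(b)$ is $\ell/\eta$.

We round every coordinate of the dual solution in this way. By the first fact, the rounding errors nearly cancel in an inner product with a feature. By the third, the rounded vector changes rarely, one coordinate at a time, and each change updates the inner product in $O(1)$ time.

\subsection{The Dual Path of Lasso}

Write $t=1/\lambda$ and $T=1/\lambda_{\min}$. The dual solution $\tht(t)=t(\y-X\bm\beta^*)$ of Eq.~\eqref{eq:lasso} is the Euclidean projection of $t\y$ onto
$F=\{\tht:\|X^T\tht\|_\infty\le1\}$; see~\cite{Liu}. It is continuous and piecewise linear in $t$. The \emph{slack} of the $j$-th feature is
$$s_j(t)=1-|\ip{\x_j}{\tht(t)}| .$$
A feature with zero slack is \emph{tight}. A feature with positive slack has a zero coefficient, and deleting it does not change $\tht(t)$. Let
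$$S_\epsilon=\{j:\min_{t\le T}s_j(t)\le\epsilon\},\qquad S=S_0 .$$

We use the variational inequalities of Sasvi in the following form.

\begin{lemma}\label{lem:vi}
Let $0<t<t'$ and $\mathbf d=\tht(t')-\tht(t)$. Then
\begin{equation}\label{eq:vi}
\|\mathbf d\|_2\le\Big(\frac{t'}{t}-1\Big)\|\tht(t)\|_2,\qquad
\ip{\tht(t')}{\tht(t)}\ge\|\tht(t)\|_2^2 .
\end{equation}
\end{lemma}
\noindent\textbf{Proof } The optimality of the two projections gives $\ip{\tht(t)-t\y}{\mathbf d}\ge0$ and $\ip{\tht(t')-t'\y}{\mathbf d}\le0$. Eliminating $\ip{\y}{\mathbf d}$, we get $\|\mathbf d\|_2^2\le(t'/t-1)\ip{\tht(t)}{\mathbf d}$. Both claims follow. \hfill$\Box$

\medskip
Thus $\|\tht(t)\|_2$ is nondecreasing and $\|\tht(t)\|_2/t$ is nonincreasing. We cut the path into $L$ \emph{phases}
$$J_h=[t_h,\min(2t_h,T)],\qquad t_h=\frac{2^h}{2BY},\qquad h=0,\dots,L-1,$$
and put $\rho_h=\|\tht(t_h)\|_2$. For admissible data, $\tht(t_0)=t_0\y$ and all slacks at $t_0$ are at least $1/2$. By Lemma~\ref{lem:vi},
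\begin{equation}\label{eq:speed}
\|\tht'(t)\|_2\le\frac{\rho_h}{t_h}\le Y\quad\text{on }J_h,\qquad \rho_h\ge\frac1{4B}.
\end{equation}
So the path has length at most $\rho_h$ in phase $h$, however many kinks it has there.

\subsection{Rounded Dual Construction}\label{ss:round}

Fix an integer $m\ge1$ and an error probability $\delta\in(0,1)$, and let $\epsilon=2^{-m}$. Let $\alpha\ge2$ be the smallest integer such that
\begin{equation}\label{eq:alpha}
\alpha\,p\,2^{L+m+3}e^{-2(\alpha-1)^2}\le\delta .
\end{equation}
Then $\alpha=O(\sqrt{L+m+\log(p/\delta)})$. For each \emph{level} $k=0,\dots,m-1$, set
$$g_k=2^{-k},\qquad \eta_k=\frac{g_k}{8\alpha B}.$$
Draw $u_1,\dots,u_n$ independently and uniformly from $[0,1)$. Sward uses no other randomness. A vector $\mathbf z$ is a \emph{level-$k$ rounding} of $\tht$ if each $z_i/\eta_k$ is an integer and
$$z_i/\eta_k\le\theta_i/\eta_k+u_i\le z_i/\eta_k+1 .$$
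This is Eq.~\eqref{eq:Q} in each coordinate, with ties broken arbitrarily.

\begin{lemma}\label{lem:round}
For any admissible data, the following event $\mathcal G$ has probability at least $1-\delta$: for all $j$, all $k$, all $t\in[t_0,T]$ and every level-$k$ rounding $\mathbf z$ of $\tht(t)$,
$$|\ip{\x_j}{\mathbf z-\tht(t)}|\le g_k/8 .$$
\end{lemma}

Supplement A contains the proof. The event $\mathcal G$ concerns the true path, which does not depend on the $u_i$. This is why one draw can serve all the adaptive steps of the solver.

\subsection{Upper-bound Maintenance}

Sward starts at $t_0$ with an empty working set $W$ and increases $t$. The solver follows the exact path of the Lasso restricted to $W$. Each feature outside $W$ sits at some level $k$ and stores $c_j=\ip{\x_j}{\mathbf z_k}$, where $\mathbf z_k$ is a level-$k$ rounding of the solver's current dual point. There are three rules.
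\begin{enumerate}
\item \emph{Placement.} When a phase begins, all features outside $W$ are placed at level $0$. Whenever a feature is placed at a level, $c_j$ is computed from scratch.
\item \emph{Update.} When $\theta_i/\eta_k+u_i$ crosses an integer, the $i$-th entry of $\mathbf z_k$ changes by $\pm\eta_k$. We add $\pm\eta_kX_{ij}$ to $c_j$ for each feature $j$ at level $k$.
\item \emph{Test.} After each placement or update, if $|c_j|\ge1-3g_k/8$, the feature is placed at level $k+1$. If $k=m-1$, it joins $W$ instead and stays there.
\end{enumerate}
Sward aborts if a feature joining $W$ does not have positive slack at the current point. On $\mathcal G$, the number $|c_j|+g_k/8$ is an upper-bound of $|\ip{\x_j}{\tht(t)}|$, and the test keeps this bound below $1$.

On a linear piece the crossing times are explicit. We keep them in one priority queue for each nonempty level. The queue and $\mathbf z_k$ are built in $O(n)$ time when the level becomes nonempty, and the queues are rebuilt in $O(nm)$ time at each kink. We charge this rebuilding to the solver. Under the usual condition of LARS that one feature changes status at a time~\cite{Efron}, the \emph{solver cost} is then
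\begin{equation}\label{eq:solver}
O\big(Kn(|W|+m)\big).
\end{equation}
Our analysis of screening does not use this condition, and any exact path solver that handles ties may replace LARS. All the remaining work is the \emph{screening cost}, denoted by $C$.

For $t\in J_h$, define the \emph{running slack} $s_{j,h}(t)=\min_{t_h\le t'\le t}s_j(t')$.

\begin{theorem}\label{thm:every}
Let the data be admissible. On the event $\mathcal G$, Sward returns the exact Lasso path for $\lambda\ge\lambda_{\min}$, and $W\subseteq S_\epsilon$. Moreover,
\begin{equation}\label{eq:cost}
\E[C\,1_{\mathcal G}]=O\big(npLm+\alpha B\sqrt n\,\log(2nm)\,\Phi\big),
\end{equation}
where
\begin{equation}\label{eq:Phi}
\Phi=\sum_{j=1}^p\sum_{h=0}^{L-1}\sum_{k=0}^{m-1}\frac{\rho_h}{g_kt_h}\int_{J_h}1\{0<s_{j,h}(t)\le g_k\}\,dt\ \le\ \frac{pLY}{\epsilon\lambda_{\min}} .
\end{equation}
\end{theorem}

Supplement B contains the proof. Consider standardized data with $\lambda_{\min}=\Omega(\sqrt n)$, a range that includes the usual statistical choice $\lambda\asymp\sqrt{n\log p}$. Then the screening cost is $\tO(np/\epsilon)$ on every such data set.

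\subsection{The Cost of Perfect Screening}

To obtain $W\subseteq S$, we must take $\epsilon$ very small. The fine levels are expensive, so we need to know that few features reach them. Let the data be random and independent of the $u_i$, and let $\mathcal A$ be an event, determined by the data, on which they are admissible. We call the data \emph{$\kappa$-regular on $\mathcal A$} if
\begin{equation}\label{eq:regular}
\E\big[\rho_h\,1\{0<s_{j,h}(t)\le g\}\,1_{\mathcal A}\big]\le\kappa g
\end{equation}
for all $j$, $h$, $t\in J_h$ and $g\in(0,1]$. In words, a feature seldom comes close to entering without becoming tight.

\begin{lemma}\label{lem:models}
The data are $\kappa$-regular in each of the following models.

1) \textbf{Smoothed design.} Given $\y$ and the other features, each $\x_j$ is within total variation distance $\|\mathbf v\|_2/\sigma$ of $\x_j+\mathbf v$, for every $\mathbf v$. Here $\mathcal A$ is admissibility, and $\kappa=2/\sigma$.

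2) \textbf{Noisy response.} $X$ is fixed and $\y\sim N(\bm\mu,\sigma^2I)$. Here $\mathcal A$ is the event that the data are admissible and that, for all $t\le T$, every feature that is not tight is at distance at least $\tau B>0$ from the span of the tight ones. Then $\kappa=2Y/(\sigma\tau^2B)$.

3) \textbf{Random penalty weights.} The data are arbitrary and admissible, and the penalty is $\lambda\sum_jw_j|\beta_j|$ with independent $w_j$ uniform on $[1,1+\nu]$, where $0<\nu\le1$. For the equivalent Lasso with features $\x_j/w_j$, we have $\kappa=2Y/(\nu\lambda_{\min})$, and $\mathcal A$ is the sure event.
\end{lemma}

Supplement C contains the proof. We can now state the main result.

\begin{theorem}\label{thm:main}
Let the data be $\kappa$-regular on $\mathcal A$, and put
$$\Gamma=1+\frac{B\kappa}{\sqrt n},\qquad m=\max\Big(1,\Big\lceil\log_2\frac{4pLB\kappa}{\delta}\Big\rceil\Big).$$
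There is an event $\mathcal E$ of probability at least $\Pr(\mathcal A)-2\delta$ on which Sward returns the exact path and $W\subseteq S$. The screening cost satisfies
\begin{equation}\label{eq:main}
\E[C\,1_{\mathcal E}]=O\big(\Gamma\,np\cdot\alpha Lm\log(2nm)\big)=\tO(\Gamma\,np).
\end{equation}
\end{theorem}
\noindent\textbf{Proof } Let $\mathcal E=\mathcal A\cap\mathcal G\cap\{S_\epsilon=S\}$. If $j\in S_\epsilon\setminus S$, its running slack at the end of some phase lies in $(0,\epsilon]$. Since $\rho_h\ge1/(4B)$ on $\mathcal A$, Eq.~\eqref{eq:regular} gives
$$\Pr(\mathcal A\cap\{S_\epsilon\ne S\})\le4pLB\kappa\epsilon\le\delta .$$
With Lemma~\ref{lem:round}, this bounds $\Pr(\mathcal E)$. Next, $J_h$ has length at most $t_h$. By Eq.~\eqref{eq:regular}, each term of $\Phi\,1_{\mathcal A}$ therefore has expectation at most $\kappa$, and $\E[\Phi\,1_{\mathcal A}]\le pLm\kappa$. It remains to apply Theorem~\ref{thm:every} conditionally on the data. \hfill$\Box$

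\medskip
The reason for this bound is easiest to see in the first model. Up to logarithms, tracking a feature to accuracy $g$ through a phase costs $B\sqrt n\rho_h/g$, by the first inequality in Eq.~\eqref{eq:vi}. By the second inequality, this accuracy is needed with probability $O(g/(\sigma\rho_h))$. Both $g$ and $\rho_h$ cancel in the product.

We comment on the three models for $B=O(\sqrt n)$. In the first, $\Gamma=O(1+1/\sigma)$. This model includes any fixed matrix plus independent $N(0,\sigma^2)$ entries. It also includes the linear model with rows $N(\mathbf 0,\Sigma)$, true coefficients $\beta_j$ and Gaussian noise of variance $\sigma_0^2$, with $\sigma^{-2}=\max_j[(\Sigma^{-1})_{jj}+\beta_j^2/\sigma_0^2]$. The synthetic data of~\cite{Liu} have $\sigma\ge0.099$.

In the second model, $\Gamma=O(1/\tau^2)$ when the signal-to-noise ratio is bounded. The distance condition holds if at most $s$ features are tight at once and any $s+1$ columns have smallest singular value at least $\tau B$.

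In the third model, $\Gamma=O(1/\nu)$ when $\lambda_{\min}=\Omega(Y)$. Nothing is assumed about the data, and the output also satisfies the unweighted optimality conditions up to a factor $1+\nu$ at every $\lambda\ge\lambda_{\min}$.

For Gaussian perturbations, a crude count of the kinks bounds the total time without reference to $K$ or $S$.

\begin{corollary}\label{cor:linear}
Let $\y\ne\mathbf 0$ be arbitrary, let $\bar X$ be any matrix with column norms at most $\sqrt n$, and let $X=\bar X+\sigma G$, where $G$ has independent $N(0,1)$ entries, $0<\sigma\le1$ and $2\le p\le e^n$. With probability at least $0.9$, Sward with LARS computes the exact path for $\lambda\ge\lambda_{\min}$ in total time $\tO(np/\sigma+n^4/\sigma^2)$.
\end{corollary}

Supplement D contains the proof. When $K$ and $|S|$ are of order $n$, Theorem~\ref{thm:main} gives $\tO(np/\sigma+n^3)$, against $O(n^2p)$ for LARS.

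\section{Comparison with Existing Approaches}

\subsection{Comparison with the Strong Rule}

The strong rule~\cite{Strong} rests on a slope assumption that some data sets violate. It is therefore followed by a check of the optimality conditions. Each check is a pass over the data and certifies one value of $\lambda$, so certifying the continuous path in this way takes a pass at every kink. The error of Sward depends only on its own random draw, and $\delta$ enters the cost only through logarithms.

\subsection{Comparison with the Safe Rules}

SAFE~\cite{Ghaoui}, DPP~\cite{Wang}, Sasvi~\cite{Liu}, the gap safe rules~\cite{Fercoq}, their refinements~\cite{Yamada,Tran} and the look-ahead rule~\cite{Larsson} maximize $|\ip{\x}{\tht}|$ over a ball or a dome. They see a feature $\x$ only through its norm and through inner products, each of which costs $O(n)$.

We define an \emph{inner-product rule} more generously. It knows $\y$, all the other features and $\|\x\|_2$, and it has unlimited computing time. It may query $\ip{\x}{\mathbf v}$ for vectors $\mathbf v$ that it chooses adaptively and at random. It is \emph{safe} if it never discards a feature that is active at some $\lambda\ge\lambda_{\min}$.

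\begin{theorem}\label{thm:query}
For all large $n$, there are admissible data with $B=Y=\sqrt n$ and $\lambda_{\min}=\sqrt n/10$, and a random additional feature $\x$ of norm $\sqrt n$, with the following properties. The feature $\x$ is orthogonal to the entire dual path. Yet every safe inner-product rule that makes at most $\sqrt n/100$ queries discards $\x$ with probability at most $1/\sqrt n$.
\end{theorem}

Supplement E contains the proof. The order $\sqrt n$ is sharp. Indeed, by Lemma~\ref{lem:vi}, one inner product certifies a feature with constant slack while $t$ grows by a factor $1+\Omega(1/\sqrt n)$. Hence the bound that comes from Sasvi is already optimal within this class, up to the factor $L$, and it costs about $n^{3/2}$ operations per feature. On the same data, Sward with $\epsilon=1/2$ discards such features at a cost of $\tO(n)$ each.

\subsection{Comparison with Other Fast Solvers}

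A single tall dense linear program can be solved to high accuracy in time $\tO(np+n^3)$, by an interior point method that maintains its slacks lazily~\cite{BLSS}. Sampling methods~\cite{CHW,Carmon} solve a single related problem in linear or sublinear time, with a polynomial dependence on the accuracy. Neither approach follows an exact path. Fast matrix multiplication reduces the cost of a pivot on an $N\times N$ tableau to $O(N^{1.529})$~\cite{Brand}, but this cost is paid at every pivot.

Several of our ingredients are borrowed. Eq.~\eqref{eq:Q} is dithered quantization~\cite{Schuchman}. Kalai and Vempala~\cite{KV} used a randomly shifted grid to make the updates of an online algorithm rare, and O'Connor and Welling~\cite{OW} updated matrix-vector products only where a quantized input changes. The event queues are those of kinetic data structures~\cite{Basch}. Condition~\eqref{eq:regular} resembles the loser gap~\cite{BV} of smoothed analysis~\cite{ST}, and random penalty weights appear in~\cite{MB}. Li and Singer~\cite{LS} bounded the smoothed number of kinks for $n\ge p$.

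\section{Feature Sure Removal without Error}

The exact path gives the best possible sure removal parameter of each feature, or shows that it is at most $\lambda_{\min}$. So far, this answer may be wrong with probability $\delta$. Once the path is known, however, the inner products that Theorem~\ref{thm:query} shows to be necessary can be computed in one batch. We use the theorem of Le Gall~\cite[Table 1]{LeGall} that an $n\times n$ matrix can be multiplied by an $n\times\lceil\sqrt n\rceil$ matrix in $O(n^{2.05})$ operations.

\begin{theorem}\label{thm:vegas}
There is a deterministic check of the output of Sward with two properties.

1) For all admissible data and all values of the $u_i$, an accepted path is exact.

2) In the setting of Theorem~\ref{thm:main}, the check accepts on $\mathcal E$. Its cost there is $\tO(Kn(|S|+n))+C'$, where $\E[C'\,1_{\mathcal E}]=\tO(\Gamma\,n^{1.05}p)$.
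\end{theorem}

Supplement F contains the proof. If we run plain LARS whenever Sward aborts or the check rejects, we obtain a method that is safe in the strict sense.

Finally, we ask whether regularity is needed. The Boolean matrix multiplication conjecture says that no combinatorial algorithm, meaning informally one that avoids Strassen-like methods, multiplies Boolean matrices in truly subcubic time. This is equivalent to the same statement for detecting a triangle in a graph~\cite{VW}. Without the check above, Sward is combinatorial.

\begin{theorem}\label{thm:bmm}
Suppose that, for some $c>0$, an algorithm computes the exact path of every input with error probability at most $1/3$ in time $\tO(npK^{1-c})+\mathrm{poly}(n,K,|S|)$. Then, by a combinatorial reduction, a triangle in a graph with $N$ vertices can be detected in randomized time $O(N^{3-c'})$ for some $c'>0$.
\end{theorem}

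Supplement G contains the proof. Under the conjecture, no combinatorial screening rule reduces the factor $K$ in $O(Knp)$ by any power in the worst case. By Theorem~\ref{thm:main}, a random perturbation removes this factor altogether.

\section{Conclusion}

Screening aims to make inactive features cost no more than it takes to read them. Sward achieves this for the exact Lasso path, up to logarithmic factors, when the data are regular. It has three parts: a bound on the length of the dual path, a random rounding that converts length into a number of updates, and a bound on the probability that a feature almost enters. Our results are theoretical. They assume exact arithmetic, we report no experiments, and the matrix multiplication in Theorem~\ref{thm:vegas} is not practical.

The length bound does not depend on the squared loss. Let the loss be $f(X\bm\beta)\ge0$, where $f$ is convex with an $H$-Lipschitz gradient, and let $\mathbf r=-\nabla f(X\bm\beta^*)$. Cocoercivity of $\nabla f$ and the optimality conditions at $\lambda_1>\lambda_2$ give
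$$\|\mathbf r_1-\mathbf r_2\|_2^2\le H(\lambda_1-\lambda_2)(\|\bm\beta_2^*\|_1-\|\bm\beta_1^*\|_1).$$
Since $\lambda\|\bm\beta^*\|_1\le f(\mathbf 0)$, the vector $\mathbf r$ travels at most $\sqrt{Hf(\mathbf 0)}$ while $\lambda$ is halved. For sparse logistic regression this is less than $\sqrt n/2$. That path is curved, and combining the rounding with a numerical path solver is left for future work.

\clearpage
\appendix
\noindent\textbf{\huge Supplementary Material}

\section{Proof of Lemma~\ref{lem:round}}

Fix a level $k$, and let $Q$ apply Eq.~\eqref{eq:Q} with $\eta_k$ and $u_i$ in the $i$-th coordinate. Since $TY\le2^L/(2B)$, we can cover $[t_0,T]$ by at most $\alpha2^{L+k+2}$ closed subintervals of length at most $\eta_k/Y$. Fix one of them, $I$. Let $\theta_i^-$ and $\theta_i^+$ be the minimum and maximum of $\theta_i$ on $I$. We have $\theta_i^+-\theta_i^-\le\int_I|\theta_i'|$, so Minkowski's inequality and Eq.~\eqref{eq:speed} give
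$$\|\tht^+-\tht^-\|_2\le\int_I\|\tht'\|_2\le\eta_k .$$

Let $\x$ be one of the vectors $\pm\x_j$. Define $\mathbf b$ by $b_i=\theta_i^+$ if $x_i\ge0$, and $b_i=\theta_i^-$ otherwise. Almost surely no $b_i/\eta_k+u_i$ is an integer. By monotonicity, every level-$k$ rounding $\mathbf z$ of $\tht(t)$ with $t\in I$ then satisfies $\ip{\x}{\mathbf z}\le\ip{\x}{Q(\mathbf b)}$. Hence
$$\ip{\x}{\mathbf z-\tht(t)}\le\ip{\x}{Q(\mathbf b)-\mathbf b}+B\eta_k .$$
The vector $\mathbf b$ does not depend on the $u_i$. The first term on the right is thus a sum of independent centered variables, the $i$-th of which lies in an interval of length $|x_i|\eta_k$. By Hoeffding's inequality, it exceeds $(\alpha-1)B\eta_k$ with probability at most $e^{-2(\alpha-1)^2}$. Otherwise the right side is at most $\alpha B\eta_k=g_k/8$.

There are $2p$ choices of $\x$ and fewer than $\alpha2^{L+m+2}$ pairs $(k,I)$. A union bound and Eq.~\eqref{eq:alpha} finish the proof. \hfill$\Box$

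\section{Proof of Theorem~\ref{thm:every}}

Assume $\mathcal G$. As long as the solver is on the true path, Lemma~\ref{lem:round} gives, for a feature at level $k$,
\begin{align}
|c_j|<1-3g_k/8&\ \Longrightarrow\ s_j(t)>g_k/4\ge\epsilon/2,\label{eq:pass}\\
|c_j|\ge1-3g_k/8&\ \Longrightarrow\ s_j(t)\le g_k/2 .\label{eq:fail}
\end{align}

\noindent\textbf{Exactness } Let $t^*\le T$ be the largest time up to which the computed path equals $\tht$. Consider the features that are outside $W$ before the events at time $t^*$ are processed. They have slack at least $\epsilon/2$ at $t^*$. This follows from Eq.~\eqref{eq:pass} and continuity, or from the initial slacks if $t^*=t_0$. So Sward does not abort at $t^*$. If $t^*<T$, these slacks remain positive for a short time after $t^*$. During that time, deleting any of these features leaves $\tht(t)$ unchanged, so the solver stays on the true path. This contradicts the choice of $t^*$. Hence $t^*=T$, and the solver's primal path, padded with zeros, solves Eq.~\eqref{eq:lasso}.

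A feature joins $W$ only from level $m-1$. By Eq.~\eqref{eq:fail}, its slack is then at most $\epsilon$. Thus $W\subseteq S_\epsilon$.

\medskip\noindent\textbf{Cost } A feature is placed at most $m$ times in each phase. A placement costs $O(n+\log m)$, including the construction of a queue if the level was empty. Joining $W$ costs $O(n)$, to check the slack and to find when the feature would become tight on the current piece. We may count the $O(\log m)$ term with the crossings that the queue later serves, or defer it and rebuild the list of the $m$ queue heads once per batch of placements. Since $\tO$ hides this term in any case, we use the following convention in Eq.~\eqref{eq:cost}: queue heads are kept in a heap with constant-time insertion and lazy deletion, and the deletion of a head is charged to the next crossing or kink. A crossing is processed only at a nonempty level. It costs $O(\log(2nm))$, plus $O(1)$ for each feature at that level. Therefore
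$$C=O\big(npLm+U\log(2nm)\big),$$
where $U$ counts the updates of the numbers $c_j$.

Suppose that feature $j$ is at level $k$ at a time $t$ in phase $h$. We have seen that $s_{j,h}(t)>0$. Also $s_{j,h}(t)\le g_k$. This is trivial for $k=0$. For $k\ge1$ it follows from Eq.~\eqref{eq:fail} at the moment, in the same phase, when $j$ left level $k-1$. So $t$ belongs to
$$I_{j,h,k}=\{t\in J_h:0<s_{j,h}(t)\le g_k\}.$$
This interval does not depend on the $u_i$. Thus $U1_{\mathcal G}$ is at most the sum, over $j$, $h$ and $k$, of the number of level-$k$ crossings of the true path during $I_{j,h,k}$. By the third fact about Eq.~\eqref{eq:Q} and by Eq.~\eqref{eq:speed}, the expectation of this number is
$$\frac1{\eta_k}\int_{I_{j,h,k}}\|\tht'(t)\|_1\,dt\le\frac{8\alpha B\sqrt n}{g_k}\cdot\frac{\rho_h}{t_h}\,|I_{j,h,k}| .$$
Summing gives Eq.~\eqref{eq:cost}. The inequality in Eq.~\eqref{eq:Phi} follows from $|J_h|\le t_h$, $\rho_h\le Y/\lambda_{\min}$ and $\sum_k1/g_k<1/\epsilon$. \hfill$\Box$

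\section{Proof of Lemma~\ref{lem:models}}

Fix $j$, $h$, $t$ and $g$. Let $\tht^{(j)}$ be the dual path of the problem without the $j$-th feature. Define
$$\rho=\|\tht^{(j)}(t_h)\|_2,\qquad M(\x)=\max_{t_h\le t'\le t}\ip{\x}{\tht^{(j)}(t')} .$$
If $0<s_{j,h}(t)\le g$, then $\tht=\tht^{(j)}$ on $[t_h,t]$. In that case $\rho_h=\rho$, and one of $M(\x_j)$ and $M(-\x_j)$ lies in $[1-g,1)$. In the first two cases below, we treat $\x_j$. The same argument applies to $-\x_j$ and accounts for the factor $2$ in $\kappa$.

\medskip\noindent\textbf{Case 1 } Condition on $\y\ne\mathbf 0$ and on the other features. Then $\rho>0$ and the function $M$ are fixed. Let $\mathbf v=g\,\tht^{(j)}(t_h)/\rho^2$. The second inequality of Lemma~\ref{lem:vi}, applied to $\tht^{(j)}$, gives $\ip{\mathbf v}{\tht^{(j)}(t')}\ge g$ for all $t'\ge t_h$. Hence $M(\x+\mathbf v)\ge M(\x)+g$ for every $\x$, and
\begin{align*}
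\Pr\big(1-g\le M(\x_j)<1\big)&=\Pr\big(M(\x_j)<1\big)-\Pr\big(M(\x_j)<1-g\big)\\
&\le\Pr\big(M(\x_j)<1\big)-\Pr\big(M(\x_j+\mathbf v)<1\big)\\
&\le\frac{\|\mathbf v\|_2}{\sigma}=\frac{g}{\sigma\rho}.
\end{align*}
Multiplying by $\rho$ and taking expectations gives $g/\sigma$.

\medskip\noindent\textbf{Case 2 } We may assume $0<\|\x_j\|_2\le B$, since otherwise $\mathcal A$ is empty. Write $\y=\y_\perp+\zeta\mathbf e$, where $\mathbf e=\x_j/\|\x_j\|_2$ and $\y_\perp\perp\mathbf e$. Condition on $\y_\perp$. The density of $\zeta$ is at most $1/\sigma$. We regard $M(\x_j)$ as a function $\psi(\zeta)$.

Increase $\zeta$ by $\Delta>0$, and let $\mathbf d$ be the resulting change of $\tht^{(j)}(t')$. Adding the variational inequalities of the two projections gives
\begin{equation}\label{eq:firm}
t'\Delta\ip{\mathbf e}{\mathbf d}\ge\|\mathbf d\|_2^2 .
\end{equation}
This holds for every $t'$, so $\psi$ is nondecreasing.

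Let $Z$ be the set of $\zeta$ for which $\mathcal A$ holds, $s_{j,h}(t)>0$, and $\psi(\zeta)\in[1-g,1)$. Take $\zeta\in Z$ and a time $t'$ that attains the maximum defining $\psi(\zeta)$. Let $\Pi$ project onto the orthogonal complement of the features that are tight at $t'$. For small $\Delta$, no further constraint becomes tight at $\tht^{(j)}(t')$. The vector $t'\y-\tht^{(j)}(t')$ is always a combination of tight features, so $\Pi$ annihilates it at both $\zeta$ and $\zeta+\Delta$. Thus $\Pi\mathbf d=t'\Delta\,\Pi\mathbf e$. By Eq.~\eqref{eq:firm},
$$\psi(\zeta+\Delta)-\psi(\zeta)\ge\ip{\x_j}{\mathbf d}\ge t'\Delta\frac{\|\Pi\x_j\|_2^2}{\|\x_j\|_2}\ge t_h\tau^2B\Delta .$$
So $\psi'\ge t_h\tau^2B$ almost everywhere on $Z$. Since $\psi$ is nondecreasing and maps $Z$ into an interval of length $g$, we also have $\int_Z\psi'\le g$. It follows that $\Pr(\zeta\in Z)\le g/(\sigma t_h\tau^2B)$. Finally, $\rho_h\le t_hY$ on $\mathcal A$.

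\medskip\noindent\textbf{Case 3 } The $j$-th feature is now $\x_j/w_j$. The number $\bar M=\max(M(\x_j),M(-\x_j))$ does not depend on $w_j$. Our event implies $1-g\le\bar M/w_j<1$, and hence $\bar M<w_j\le\bar M+2g$. This has probability at most $2g/\nu$, and $\rho_h\le Y/\lambda_{\min}$. \hfill$\Box$

\section{Proof of Corollary~\ref{cor:linear}}

Take $Y=\|\y\|_2$, $B=6\sqrt n$ and $\delta=0.01$. By Gaussian concentration, the event $\mathcal A$ of admissibility has probability at least $0.99$. As $X$ has a density, almost surely the Lasso solution is unique for every $\lambda>0$ and the tight features are linearly independent~\cite{Tib13}. In particular, at most $n$ features are active at any time.

Call $t\le T$ a \emph{root of $j$} if $|\ip{\x_j}{\tht^{(j)}(t)}|=1$. Equivalently, $j$ is tight at $t$ and has a zero coefficient. The path $\tht^{(j)}$ is piecewise linear, nonzero and independent of $\x_j$. So there are almost surely finitely many roots.

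At a common root of $j$ and $l$, the point $\tht(t)$ lies on the path with both features deleted. Along that path, $j$ is tight at finitely many times, and these times are independent of $\x_l$. Almost surely $l$ is tight at none of them. Thus one feature changes status at a time, and Eq.~\eqref{eq:solver} applies. If $R$ is the total number of roots, then $K\le R+1$ and $|S|\le R$.

To bound $R$, cover $[t_0,T]$ by at most $\lceil L/\Delta\rceil$ intervals $[t,(1+\Delta)t]$, where $\Delta\le1$. On $\mathcal A$, a root of $j$ in such an interval implies, by Lemma~\ref{lem:vi}, that
$$|\ip{\pm\x_j}{\tht^{(j)}(t)}-1|\le B\Delta\|\tht^{(j)}(t)\|_2$$
for one of the two signs. Given the other features, this event has the form $|\xi-z|\le b$, where $\xi$ is standard normal, $z$ is fixed and $b=B\Delta/\sigma$. The event $\xi>z$ means that $\ip{\pm\x_j}{\tht^{(j)}(t)}>1$, which forces $j$ to be active at $t$.

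The normal density $\phi$ is $1$-Lipschitz. It satisfies $\phi(z)\le(1+\sqrt{2\log p})\Pr(\xi>z)$ for $z\le\sqrt{2\log p}$, and $\phi(z)\le1/p$ otherwise. Therefore
$$\Pr(|\xi-z|\le b)\le2b\big[(1+\sqrt{2\log p})\Pr(\xi>z)+1/p+b\big].$$
Summed over $j$ and both signs, the probabilities $\Pr(\xi>z)$ have expectation at most $n$. We now sum over the intervals and let $\Delta\to0$. Fatou's lemma gives
$$\E[R\,1_{\mathcal A}]=O\big(LBn\sqrt{\log p}/\sigma\big)=\tO(n^{3/2}/\sigma).$$
Markov's inequality, applied to $R1_{\mathcal A}$ and to $C1_{\mathcal E}$ with failure probability $0.01$ each, completes the proof. \hfill$\Box$

\section{Proof of Theorem~\ref{thm:query}}

We divide the features and the response by $\sqrt n$, so that $B=Y=1$ and $T=10\sqrt n$. We first build a dual path that makes excursions in many orthogonal directions.

Let $R=\sqrt n$, $N=\lfloor R/30\rfloor$ and $\y=\mathbf e_1$. For $k=1,\dots,N$, put $\varphi_k=0.1+6k/R\in[0.1,0.3]$, and define
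\begin{align*}
\mathbf n_k&=\cos\varphi_k\,\mathbf e_1-\sin\varphi_k\,\mathbf e_2, &
\tht_k&=R\mathbf e_2+2R\mathbf n_k+3\mathbf e_{k+2},\\
\bar t_k&=R\cot\varphi_k\le T, &
\mathbf a_k&=\bar t_k\y-\tht_k=d_k\mathbf n_k-3\mathbf e_{k+2},
\end{align*}
where $d_k=R(1/\sin\varphi_k-2)\ge R$. Then
$$\ip{\mathbf a_k}{\tht_l}=d_kR\big(2\cos(\varphi_k-\varphi_l)-\sin\varphi_k\big)-9\cdot1\{k=l\}.$$
For large $n$, all these numbers are at least $d_kR$. For $l\ne k$, we have $2-2\cos(\varphi_k-\varphi_l)\ge18/R^2$, and hence $\ip{\mathbf a_k}{\tht_k-\tht_l}\ge9$.

Take the features $\x_k=\mathbf a_k/\ip{\mathbf a_k}{\tht_k}$, whose norms are at most $1$. Every $\tht_l$ is feasible, and $\bar t_k\y-\tht_k$ is an outer normal of $F$ at $\tht_k$. So $\tht(\bar t_k)=\tht_k$. The whole path lies in the span of $\mathbf e_1,\dots,\mathbf e_{N+2}$. Let $H$ be the orthogonal complement of this span, and let $\x$ be uniform on the unit sphere of $H$.

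Fix the random choices of the rule. Let $V$ be the span of its at most $r=\lfloor R/100\rfloor$ queries, and write $P_V$ for the orthogonal projection onto $V$. We may project the queries onto $H$ and orthonormalize them in order. By rotational invariance, the answers are then distributed as the first coordinates of $\x$ in a fixed basis of $H$. Hence $\E\|P_V\x\|_2^2\le r/\dim H\le2r/n$. With probability at least $1-4r/n\ge1-1/\sqrt n$, we thus have $\|P_{V^\perp}\x\|_2^2\ge1/2$. We show that the rule cannot discard $\x$ in this case.

For large $n$, the space $V'=V+\mathrm{span}(\mathbf e_1,\mathbf e_2)$ has dimension at most $N/2$. So $\sum_k\|P_{V'}\mathbf e_{k+2}\|_2^2\le N/2$, and some $\mathbf e_{k+2}$ is at distance at least $1/\sqrt2$ from $V'$. For this $k$, we get $\|P_{V^\perp}\tht_k\|_2\ge3/\sqrt2$. Define
$$\x^\pm=P_V\x\pm\|P_{V^\perp}\x\|_2\,\frac{P_{V^\perp}\tht_k}{\|P_{V^\perp}\tht_k\|_2}.$$
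Both are unit vectors, and both give the same answers as $\x$. Since $\ip{\x^+-\x^-}{\tht_k}\ge3$, one of them has $|\ip{\x^\pm}{\tht_k}|>1$. In place of $\x$, that feature would be active at $\lambda=1/\bar t_k$. A safe rule must keep it, and therefore must keep $\x$. \hfill$\Box$

\section{Proof of Theorem~\ref{thm:vegas}}

If Sward does not abort, it outputs a polygonal curve $\hat\tht(t)$. Each point of this curve is the projection of $t\y$ onto a set that contains $F$. If the curve lies in $F$, it is therefore the true dual path, and the primal output is optimal. So it suffices to check feasibility.

The features of the final working set are checked at all vertices of the curve. On $\mathcal E$, this costs $O(Kn|S|)$. For each phase $h$, we group the other features by their level $k$ at the end of that phase. Let $P$ be the size of such a group.

If $P<n$, we check the group at all vertices of the curve in that phase and at its two ends. All these groups together cost $O(n^2m(K+L))$.

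If $P\ge n$, we mark points on $\hat\tht(J_h)$ at spacing $g_k/(4B)$ in arc length, starting at $\hat\tht(t_h)$. We require $|\ip{\x_j}{\cdot}|\le1-g_k/4$ at every mark, for every feature of the group. By the Cauchy--Schwarz inequality, this implies feasibility throughout the phase. This proves the first claim.

On $\mathcal E$, levels only increase within a phase, so Eq.~\eqref{eq:pass} shows that all these requirements hold. By Eq.~\eqref{eq:speed}, the number of marks is $N\le1+4B\rho_h/g_k$. We compute the $PN$ inner products in blocks of $n$ features and $\lceil\sqrt n\rceil$ marks, at a cost of
$$O\Big(\frac Pn\Big(1+\frac N{\sqrt n}\Big)n^{2.05}\Big)=O\Big(Pn^{1.05}+n^{0.55}\frac{PB\rho_h}{g_k}\Big).$$
Forming the marks costs $O(Nn)$ for the group, which is dominated by this bound, plus $O(nm(K+L))$ in total for traversing the curve.

Every member of the group has running slack in $(0,g_k]$ at the end of the phase. By Eq.~\eqref{eq:regular}, $\E[P\rho_h1_{\mathcal E}]\le p\kappa g_k$. Summing over the $Lm$ groups gives
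$$\E[C'1_{\mathcal E}]=O\big(Lpn^{1.05}+Lm\,pn^{0.55}B\kappa\big)=\tO(\Gamma n^{1.05}p).$$
\hfill$\Box$

\section{Proof of Theorem~\ref{thm:bmm}}

Let $A$ be the adjacency matrix of the graph, and let $I$ and $V$ be two sets of $d\ge2$ vertices. Number the vertices of $V$ as $1,\dots,d$. For every vertex $j$ and every $k\in V$, define the following vectors in $\mathbb R^{2d+1}$:
$$\mathbf a_j=(A_{j,I},\,A_{j,V},\,1),\qquad \mathbf v_k=(2A_{k,I},\,2d\,\mathbf e_k,\,-2d-1).$$
Then $\ip{\mathbf a_j}{\mathbf v_k}\ge1$ if $j$ and $k$ form a triangle with a vertex of $I$. Otherwise $\ip{\mathbf a_j}{\mathbf v_k}\le-1$.

Put $\mathbf v_{-1}=\mathbf v_0=\mathbf 0$. Let $D$ have the columns $\mathbf d_k=\mathbf v_{k+1}-2\mathbf v_k+\mathbf v_{k-1}$, for $k=0,\dots,d-1$. The function $\mathbf v(s)=\sum_k(s-k)_+\mathbf d_k$ interpolates $\mathbf v_0,\dots,\mathbf v_d$ linearly on $[0,d]$.

We define a Lasso problem in $\mathbb R^d\times\mathbb R^{2d+1}$ with $\lambda_{\min}=1$. The response is $(\mathbf b,\mathbf 0)$, where $b_k=d+1-k$ for $k=0,\dots,d-1$. The features are
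$$\mathbf f_k=(\mathbf e_k,-\gamma\mathbf d_k)\quad(0\le k<d),\qquad \x_j=(1-\gamma^2)\mathbf f_0+(\mathbf 0,\mathbf a_j)\quad(1\le j\le N).$$
Here $\gamma=d^{-c_0}$ for a large constant $c_0$. Below, $O^*$ hides fixed powers of $d$ that do not depend on $c_0$.

First consider only the features $\mathbf f_k$, whose Gram matrix is $I+\gamma^2D^TD$. The optimality conditions say that $\bm\beta$ is obtained by soft thresholding $\mathbf b-\gamma^2D^TD\bm\beta$ at $\lambda$. Also $\|\bm\beta\|_1\le\|\mathbf b\|_2^2/2$. Hence
$$\beta_k=(b_k-\lambda)_++O^*(\gamma^2).$$
On a piece with active signs $\mathbf s$, the active coefficients satisfy $-d\bm\beta/d\lambda=\mathbf s+O^*(\gamma^2)$. So no feature ever leaves, and the features enter one at a time near the values $b_k$. In particular, the residual $\mathbf r$ has $\ip{\mathbf f_0}{\mathbf r}=\lambda$ for $1\le\lambda\le d+1$. The second block of $\mathbf r$ is $\gamma D\bm\beta$, and therefore
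$$\ip{\x_j}{\mathbf r}=\lambda-\gamma^2\lambda+\gamma\ip{\mathbf a_j}{\mathbf v(d+1-\lambda)}+O^*(\gamma^3).$$

If no triangle has one vertex in $I$ and another in $V$, then $\ip{\mathbf a_j}{\mathbf v(s)}\le0$ for all $j$ and $s$. Thus $|\ip{\x_j}{\mathbf r}|<\lambda$ throughout. The full problem then has $|S|=d$ and $K\le d+1$. If there is such a triangle, then $\ip{\x_j}{\mathbf r}>\lambda$ for some $j$ and some $\lambda\ge1$. In that case, one of the features $\x_1,\dots,\x_N$ is active on the path of the full problem.

We may assume $c\le1$. We run the supposed algorithm for the time that it needs in the first case, which is $\tO(Nd^{2-c})+\mathrm{poly}(d)$. This also covers the construction of the instance. We report a triangle if the algorithm does not finish or if some $\x_j$ is active, and we take the majority of $O(\log N)$ runs.

Finally, cover the vertices by $\lceil N/d\rceil$ sets of size $d=\lceil N^{c_1}\rceil$, where $c_1>0$ is so small that the term $\mathrm{poly}(d)$ is $O(N)$. Running the test on all pairs $(I,V)$ of these sets takes time $\tO(N^3d^{-c})$. \hfill$\Box$

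\end{document}
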